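# Learning the Fluctuations of Long-Range and Equivariant Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive observables of a gapped disordered system of $n$ qubits self-average, so two samples differ only by a fluctuation of order $\sqrt n$. We determine how many ground states are needed to predict this fluctuation. If each ground state is labelled by the value of the observable, the sample complexity is $\Theta(q)$, where $q$ is the number of qubits that are inequivalent under symmetry. This holds for every range of the interactions. In particular, without symmetry it is linear in $n$, although a logarithmic scaling had been suggested. If the data are classical shadows, there is a threshold when the power-law exponent $\alpha$ equals the dimension $D$. Without symmetry, a constant number of snapshots suffices for $\alpha>D$, while Kac-normalised systems need almost linearly many ground states at $\alpha=D$ and linearly many for $\alpha<D$. For translation-equivariant systems with $\alpha>D$, one ground state predicts the others with error $o(\sqrt n)$. We also prove a central limit theorem for the exact expectation values.

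## 1 Introduction

Ground states of many-body systems are expensive to prepare or compute, so it matters how many of them a machine learning (ML) model must see before it can predict new ones. Rigorous results for gapped short-range Hamiltonians began with [3]. The sample complexity was then reduced to logarithmic in the number of qubits [4, 5], and later to constant [6]. Šmíd and Bondesan [1] obtained logarithmic scaling for power-law interactions with $\alpha>2D$. They also showed that equivariance replaces the number of terms inside the logarithm by the number of their orbits.

These theorems predict an extensive quantity with an error proportional to $n$. As noted in [1], a constant predictor already achieves this when the parameters are independent. The experiments in [1, 2] therefore use the observable $H/\sqrt n$, and [1, Section 4.2] argues that the logarithmic scaling survives because the rescaled labels have bounded variance. However, the generalisation bound used there depends on the norm of the observable, which now grows as $\sqrt n$. At this accuracy, the bounds of [1, 4–6] are quasipolynomial in $n$ for short-range systems and exponential for power laws.

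We ask what the sample complexity at this scale really is, and how it depends on the symmetry, the interaction range and the spatial resolution of the data. Our contributions are the following.

- We prove a law with matching upper and lower bounds: the number of samples is the *number of inequivalent qubits divided by the number of usable labels per sample*.
- We show that for classical shadows the law has a *threshold at $\alpha=D$*.
- We prove that a *single equivariant ground state* suffices at the scale $\sqrt n$ for all $\alpha>D$. This was observed numerically in [2], whose error bounds rest on the theorems of [1] for normalised observables and $\alpha>2D$.
- We prove a *central limit theorem* for exact expectation values of sums of few-body terms. Appendix A.3 of [1] treats truncated single-site terms and conjectures the few-body case.

Related questions arise for interatomic potentials. The value of additional labels per configuration was studied numerically in [9], and [8] gives sample bounds for recovery from averaged observations in a prescribed approximation space. Linear and constant upper bounds, without and with translation symmetry, appear in [7] for the different task of learning a function of a state from its shadow.

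### 1.1 Summary of main results

#### 1.1.1 Learning algorithm

Let $F(x)$ be the ground state expectation value of an extensive observable at parameters $x$. We divide the qubits into cells of size at most $b$. A sample consists of $x$ and a noisy value of each cell's share of $F(x)$. A global label is the case $b=n$, whereas a classical shadow lets the learner choose the cells.

The model is linear. Its features are products of cosines of a few strongly coupled parameters, as in the cluster expansion of alloy theory [14], and symmetry-related features share a weight. As in the low-degree algorithm [13], each weight is estimated by an empirical correlation, here with the label of the feature's own cell.

#### 1.1.2 Theoretical guarantees

**Theorem 1.1** (Theorems 3.2 and 4.1, informal). *Suppose that the cells cut at most a fraction $\epsilon^c$ of the interaction strength. Then mean squared error $\epsilon n$ is achieved with*
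$$N=\mathcal O(1/\epsilon)+2^{\mathcal O(\epsilon^{-1}\log(1/\epsilon))}\,\frac{qb}{n}$$
*samples, in time polynomial in $n$. For small constant $\epsilon$, and orbits and cells of equal sizes, every learner needs more than $qb/2n$ samples in the worst case.*

For power-law interactions, no symmetry and small fixed $\epsilon$, the worst-case sample complexities are as follows.

| Data per sample | $\alpha>D$ | $\alpha=D$ | $\alpha<D$ |
|---|---|---|---|
| Global label | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| One snapshot, or the exact state | $\Theta(1)$ | $\Omega(n^{1-C\sqrt\epsilon})$ and $\mathcal O(n^{1-\epsilon^c})$ | $\Theta(n)$ |

With $q$ orbits of equal size, each $\Theta(n)$ becomes $\Theta(q)$.

*Proof strategy.* Truncating each term of the observable, as in [1, 4], leaves errors whose worst-case sum is of order $n$. We instead approximate the gradient of $F$ in Euclidean norm. The gradient is a time integral of commutators, by quasi-adiabatic continuation [11]. At short times we use Lieb–Robinson estimates of the Hastings–Koma type [12], extended to double commutators. At long times we use the trade-off between gap and variance [10], which needs no geometry. Fourier analysis, used for a similar purpose in [3], then gives an approximation of $F$ with $\mathcal O(n)$ features.

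### 1.2 Outline of the paper

Section 2 contains the bounds on the gradient. Section 3 builds the ML model and proves the upper bounds, and Section 4 proves the lower bounds. Appendix A gives the central limit theorem, and Appendix B proves two technical lemmas.

## 2 Quantum information bounds

### 2.1 Setup and notation

Let $\Lambda$ be a set of $n$ qubits and $\mathcal P$ the family of its nonempty subsets of size at most $k$. Each $A\in\mathcal P$ carries $p$ parameters $x_a$, with $a=(A,1),\dots,(A,p)$, some of which may be unused. We call $A$ the *home* of $a$, and write $a\subset I$ if $A\subseteq I$. The parameters are independent and uniform on $[-1,1]$. We consider
$$H(x)=\sum_{I\in\mathcal P}h_I(x),\qquad O(x)=\sum_{I\in\mathcal P}O_I(x),\qquad F(x)=\langle O(x)\rangle,$$
where $\langle\cdot\rangle$ is the expectation in the ground state $\psi(x)$ of $H(x)$. The choice $O=H$ is allowed. We assume the following.

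- The terms $h_I,O_I$ are Hermitian, supported on $I$, and $C^2$ functions of the $x_a$ with $a\subset I$.
- These terms and their partial derivatives of order at most two have norm at most $J_I$. The *profile* $J$ satisfies $\sum_{I\ni i}J_I\le1$ for every $i$.
- For all $x$, the ground state is non-degenerate and the gap is at least $\gamma$.
- A group $G$ of permutations of $\Lambda$, possibly trivial, preserves $J$ and $F$. It acts on the parameters through their homes, and it has $q$ orbits on $\Lambda$.

Invariance of $F$ follows from equivariance of $H$ and $O$ [1, Section 3.2]. Our parametrisation includes terms with their own parameters, as in the theorems of [1]. It also includes site parameters shared by many terms, as in its Ising and Rydberg experiments. The learner knows $J$, $G$ and $\gamma$.

On the torus $\Lambda=(\mathbb Z/L)^D$, with $\ell_\infty$ distance $d$ and $L=2^h$, we say that the profile has *exponent* $\alpha\ge0$ if
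$$\sum_{I\ni i,j}J_I\le C\,\frac{d(i,j)^{-\alpha}}{S_\alpha}\quad(i\ne j),\qquad S_\alpha=\sum_{j\ne i}d(i,j)^{-\alpha}.$$
The factor $S_\alpha$ is bounded for $\alpha>D$. It is of order $\log L$ for $\alpha=D$ and of order $L^{D-\alpha}$ for $\alpha<D$, where it is the usual Kac normalisation.

Fix a partition of $\Lambda$ into cells $Q$ of size at most $b$. Assign each $I\in\mathcal P$ to a cell $Q(I)$ that it meets, and let $Q(a)$ be the cell assigned to the home of $a$. Set
$$O_Q=\sum_{Q(I)=Q}O_I,\qquad F_Q=\langle O_Q\rangle,\qquad \tau=\frac1n\sum_{I\text{ cut}}J_I,$$
where $I$ is *cut* if no cell contains it.

The positive constants $C,c$ depend only on $k,p,\gamma$ and the other constants in the hypotheses, and may change between lines. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $(\cdot,\cdot)$ for the $L^2$ norm and inner product over $x$. Finally, let $\kappa=3k+p2^k$, $V_a=\partial_aH$, $A(t)=e^{itH}Ae^{-itH}$ and $\sigma(A)^2=\langle A^2\rangle-\langle A\rangle^2$.

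### 2.2 Variance and response

We begin with a weighted version of the gap–variance trade-off of [10], proved by the standard double-commutator sum rule.

**Lemma 2.1.** *Let $A=\sum_{I\in\mathcal P}A_I$, with $A_I$ Hermitian, supported on $I$, and $\|A_I\|\le|\beta_I|J_I$. Put $g_i=\sum_{I\ni i}\|A_I\|$. Then*
$$\sigma(A)^2\le\frac{4k}\gamma\sum_ig_i^2\le\frac{4k^2}\gamma\sum_IJ_I\beta_I^2 .$$

*Proof.* With $E$ the ground state energy, $2\gamma\sigma(A)^2\le2\langle A(H-E)A\rangle=\langle[A,[H,A]]\rangle$. Write $g(I)=\sum_{i\in I}g_i$. Only overlapping supports contribute, so
$$\|[A,[H,A]]\|\le4\sum_{I\cap I'\ne\emptyset}J_{I'}\|A_I\|\big(g(I')+g(I)\big)\le4\sum_{I'}J_{I'}g(I')^2+4k\sum_ig_i^2\le8k\sum_ig_i^2 .$$
The second inequality of the lemma follows from $g_i^2\le\sum_{I\ni i}J_I\beta_I^2$. ∎

Taking $\beta_I=\sum_{a\subset I}|v_a|$ gives $\sigma(\sum_av_aV_a)\le C|v|$ for every real vector $v$. Let $R$ be the inverse of $H-E$ on $\psi^\perp$, with $R\psi=0$. For a fixed Hermitian $B$, first-order perturbation theory gives $\partial_a\langle B\rangle=-2\operatorname{Re}\langle V_aRB\rangle$. Hence $|\nabla\langle B\rangle|\le C\sigma(B)$.

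For $B=\sum_I\beta_IO_I(x)$, the explicit dependence on $x$ adds to the gradient a vector of squared length at most $\sum_a(\sum_{I\supset a}|\beta_I|J_I)^2\le\kappa\sum_IJ_I\beta_I^2$. Since $\sum_{Q(I)=Q}J_I\le|Q|$, we obtain, for all real $\beta_Q$ and all $x$,
$$\sigma\Big(\sum_Q\beta_QO_Q\Big)^2+\Big|\sum_Q\beta_Q\nabla F_Q\Big|^2\le C\sum_Q|Q|\beta_Q^2. \tag{1}$$

For $0<\eta\le\frac12$, define $t_0>0$ by $e^{-\gamma^2t_0^2/2}=\eta$, and introduce the Gaussian filter
$$W(t)=\tfrac12\operatorname{sgn}(t)\operatorname{erfc}\!\big(|t|/\sqrt2\,t_0\big),\qquad\Phi_\eta(B)=\int W(t)B(t)\,dt .$$
Integration by parts gives, for $v>0$,
$$\int W(t)e^{i\omega t}dt=i\,\frac{1-e^{-t_0^2\omega^2/2}}{\omega},\qquad\int|W(t)|e^{v|t|}dt\le\frac2v\,\eta^{-v^2/\gamma^2}. \tag{2}$$

**Lemma 2.2.** *For a fixed Hermitian $B$,*
$$\partial_a\langle B\rangle=\langle i[V_a,\Phi_\eta(B)]\rangle+e_a^\eta(B)=\langle i[B,\Phi_\eta(V_a)]\rangle+e^\eta_a(B),$$
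*where $e_a^\eta$ is linear and $\sum_ae_a^\eta(B)^2\le C\eta^2\sigma(B)^2$.*

*Proof.* Put $R'=Re^{-t_0^2(H-E)^2/2}$. By (2), both commutator terms equal $-2\operatorname{Re}\langle V_a(R-R')B\rangle$. Thus $e^\eta_a(B)=-2\operatorname{Re}\langle V_aR'B\rangle$. As $R'\psi=0$ and $\|R'\|\le\eta/\gamma$, we have $|\sum_av_ae^\eta_a(B)|\le C\eta|v|\sigma(B)$ for all $v$. ∎

### 2.3 Operator spreading

We treat derivatives and commutators on the same footing. A *Pauli index* $\chi=(i,P)$, with $P\in\{X,Y,Z\}$, has home $\{i\}$ and derivation $\mathcal D_\chi=\frac12[P_i,\cdot\,]$. A parameter $a$ has derivation $\mathcal D_a=\partial_a$. The letters $\xi,\zeta$ denote indices of either kind, and each $I\in\mathcal P$ contains at most $\kappa$ of them. Define
$$K_{\xi\zeta}=\sum_{I\supset\xi,\zeta}J_I,\qquad w_\xi=K_{\xi\xi}\le1,\qquad\Gamma=\sum_{r\ge1}(K/2\kappa)^r .$$
The matrix $\Gamma$ is symmetric, $G$-invariant and known to the learner. From $\sum_\zeta K_{\xi\zeta}\le\kappa w_\xi$ and $\sum_IJ_I\le n$ we get
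$$\sum_\zeta\Gamma_{\xi\zeta}\le w_\xi,\qquad\sum_\xi w_\xi\le\kappa n,\qquad K\le2\kappa\Gamma,\qquad K\Gamma\le2\kappa\Gamma, \tag{3}$$
where the last two inequalities are entrywise.

Let $\mathcal E_i$ be the normalised partial trace on qubit $i$. Writing it as an average over Pauli conjugations shows that $\|A-\mathcal E_iA\|\le\frac12\sum_{\chi\subset\{i\}}\|\mathcal D_\chi A\|$. An operator $B_I$ supported on $I$ commutes with $\prod_{i\in I}\mathcal E_iA$. Therefore
$$\|[B_I,A]\|\le\|B_I\|\sum_{\chi\subset I}\|\mathcal D_\chi A\|. \tag{4}$$
Summing over terms gives, for $B=H$ or $B=O$,
$$\|[B,A]\|\le\sum_\chi\|\mathcal D_\chi A\|,\qquad\|[\mathcal D_\xi B,A]\|\le\sum_\chi K_{\xi\chi}\|\mathcal D_\chi A\|. \tag{5}$$

**Lemma 2.3.** *Fix a parameter $a$.*

1. *If $\|\mathcal D_\xi B\|\le\beta\,\Gamma_{\xi a}$ for all $\xi$, then $\|\mathcal D_\xi(B(t))\|\le\beta e^{2\kappa|t|}\Gamma_{\xi a}$ for all $\xi$.*
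2. *For $A=V_a(t)$ and all $\xi$, we have $\|\mathcal D_\xi A\|+\sum_\chi\|\mathcal D_\chi\mathcal D_\xi A\|\le Ce^{c|t|}\Gamma_{\xi a}$.*

The proof is in Appendix B.1.

### 2.4 Dependence of extensive observables on the parameters

**Proposition 2.4.** *For $0<\eta\le\frac12$ there are $C^1$ functions $u_a$ such that, for every $x$ and every $\delta>0$,*

- **(a)** $\sum_a|\partial_aF-u_a|^2\le C\eta^2n$;
- **(b)** $|u_a|\le\eta^{-c}w_a$;
- **(c)** $\sum_{a,a':\,\Gamma_{aa'}<\delta}|\partial_{a'}u_a|^2\le C(\eta^2+\eta^{-c}\delta)\,n$;
- **(d)** $\sum_a|\partial_a(F-F_{Q(a)})|^2\le C(\eta^2+\eta^{-c}\tau)\,n$.

*Proof.* Set $B_a=\partial_aO+i[O,\Phi_\eta(V_a)]$ and $u_a=\langle B_a\rangle$. Then $\partial_aF-u_a=e_a^\eta(O)$, so (a) follows from Lemma 2.2 and (1).

For $A=V_a(t)$, write $\mathcal D_\xi[O,A]=[\mathcal D_\xi O,A]+[O,\mathcal D_\xi A]$. We bound this and $[O,A]$ by (5), Lemma 2.3(2) and (3), and integrate using (2). The result is
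$$\|B_a\|\le\eta^{-c_1}w_a,\qquad\|\mathcal D_\xi B_a\|\le\eta^{-c_1}\Gamma_{\xi a} \tag{6}$$
for a constant $c_1$. This gives (b).

For (c), apply Lemma 2.2 again, with $\eta'=\eta^{1+c_1}$:
$$\partial_{a'}u_a=\langle\partial_{a'}B_a\rangle+\langle i[V_{a'},\Phi_{\eta'}(B_a)]\rangle+e_{a'}^{\eta'}(B_a).$$
The squares of the last term, summed over all $a,a'$, give at most $C\eta'^2\sum_a\|B_a\|^2\le C\eta^2n$. The first two terms are bounded by $\eta^{-c}\Gamma_{aa'}$, by (6), (5), Lemma 2.3(1), (3) and (2). Finally, $\sum_{\Gamma_{aa'}<\delta}\Gamma_{aa'}^2\le\kappa\delta n$.

For (d), Lemma 2.2, (4) and Lemma 2.3(2) give
$$|\partial_a(F-F_{Q(a)})|\le\eta^{-c}m_a+|e_a^\eta(O)|+|e_a^\eta(O_{Q(a)})|,\qquad m_a=\!\!\sum_{Q(I)\ne Q(a)}\!\!J_I\sum_{\xi\subset I}(\mathbf 1_{\xi=a}+\Gamma_{\xi a}).$$
The squares of the last two terms sum to at most $C\eta^2(\sigma(O)^2+\sum_Q\sigma(O_Q)^2)\le C\eta^2n$. Since $m_a\le2$, it remains to show that $\sum_am_a\le4\kappa\tau n$.

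The cut sets $I$ contribute at most $2\kappa\tau n$. If $I$ is not cut, then $Q(\xi)=Q(I)$ for every $\xi\subset I$. Hence the uncut sets contribute at most $\sum_{Q(\xi)\ne Q(\zeta)}\Gamma_{\xi\zeta}$. The same sum with $K$ in place of $\Gamma$ involves only cut sets, so it is at most $\kappa^2\tau n$. A path of $r$ steps between different cells changes cell in at least one step, and the row sums of $K$ are at most $\kappa$. Therefore
$$\sum_{Q(\xi)\ne Q(\zeta)}\Gamma_{\xi\zeta}\le\sum_{r\ge1}(2\kappa)^{-r}\,r\,\kappa^{r-1}\kappa^2\tau n=2\kappa\tau n.\qquad∎$$

## 3 Machine learning model and sample complexity bounds

From now on $0<\epsilon\le\frac14$. We write $\mathcal N$ for any bound of the form $2^{\mathcal O(\epsilon^{-1}\log(1/\epsilon))}$, so that $\mathcal N$ absorbs constants, fixed powers of itself and fixed powers of $1/\epsilon$.

### 3.1 Approximation by cluster features

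For a multi-index $\nu=(\nu_a)$ of non-negative integers, let
$$\phi_\nu(x)=\prod_{a\in\operatorname{supp}\nu}\sqrt2\cos\frac{\pi\nu_a(x_a+1)}2 .$$
These functions form an orthonormal basis, and we write $F_\nu=(F,\phi_\nu)$. For distinct $a,a'\in\operatorname{supp}\nu$, define $\phi_\nu^a$ and $\phi_\nu^{aa'}$ by replacing the indicated cosines with sines. For fixed superscripts, these are again orthonormal. The sines vanish at $\pm1$, so for any $C^1$ function $f$,
$$(\partial_af,\phi^a_\nu)=-\tfrac{\pi\nu_a}2(f,\phi_\nu),\qquad(\partial_{a'}f,\phi_\nu^{aa'})=-\tfrac{\pi\nu_{a'}}2(f,\phi^a_\nu). \tag{7}$$
Bessel's inequality then gives
$$\operatorname{Var}f\le\sum_\nu|\nu|^2(f,\phi_\nu)^2\le\tfrac4{\pi^2}\,\mathbb E|\nabla f|^2. \tag{8}$$
In particular, $\operatorname{Var}F\le Cn$ and $\operatorname{Var}F_Q\le C|Q|$ by (1).

Take $\eta=\sqrt\epsilon$ and $\delta=\epsilon^c$ with $c$ sufficiently large. The features are indexed by
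$$\mathcal V=\{\nu\ne0:\ |\nu|^2\le1/\epsilon,\ \ \Gamma_{aa'}\ge\delta\text{ for all }a,a'\in\operatorname{supp}\nu\},$$
where the case $a=a'$ is included.

**Proposition 3.1.** *We have $\sum_{0\ne\nu\notin\mathcal V}F_\nu^2\le C\epsilon n$. For each qubit $i$, at most $\mathcal N$ elements of $\mathcal V$ involve a parameter whose home contains $i$. The set $\mathcal V$ is a union of at most $q\mathcal N$ orbits of $G$, and $|\phi_\nu|,|\nabla\phi_\nu|\le\mathcal N$ for $\nu\in\mathcal V$.*

*Proof.* By (8) and (1), the indices with $|\nu|^2>1/\epsilon$ contribute at most $C\epsilon n$. For every other nonzero $\nu\notin\mathcal V$, choose $a,a'\in\operatorname{supp}\nu$ with $\Gamma_{aa'}<\delta$. By (7),
$$F_\nu^2\le2(\partial_aF-u_a,\phi_\nu^a)^2+2(u_a,\phi_\nu^a)^2 .$$
We sum over $\nu$ using Bessel's inequality and Proposition 2.4.

- The first term gives at most $C\epsilon n$, by (a).
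- If $a=a'$, then $w_a<2\kappa\delta$ by (3). The second term then gives at most $C\eta^{-c}\delta n$, by (b).
- If $a\ne a'$, then $|(u_a,\phi^a_\nu)|\le|(\partial_{a'}u_a,\phi_\nu^{aa'})|$ by (7), and (c) applies.

Our choice of $\delta$ makes the total at most $C\epsilon n$.

A parameter occurring in $\mathcal V$ has $w_a\ge\Gamma_{aa}\ge\delta$. The weights $w_a$ of the parameters whose home contains $i$ sum to at most $\kappa$, so at most $\kappa/\delta$ of these parameters occur. Each has at most $1/\delta$ partners $a'$ with $\Gamma_{aa'}\ge\delta$, and $\sum_a\nu_a\le1/\epsilon$. This leaves at most $(\kappa/\delta)(1+1/\delta)^{1/\epsilon}\le\mathcal N$ indices for each qubit.

The set $\mathcal V$ is $G$-invariant, and every orbit has a member involving one of $q$ representative qubits. The bounds on $\phi_\nu$ follow from $|\nu|^2\le1/\epsilon$. ∎

### 3.2 Generalisation bound

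A *sample* is a pair $(x,y)$, with $x$ uniform and $y_Q=F_Q(x)+z_Q$. We assume that the noise satisfies, for some $s\le C$ and all real $\beta_Q$,
$$\mathbb E[z_Q\mid x]=0,\qquad\mathbb E\Big[\Big(\sum_Q\beta_Qz_Q\Big)^2\,\Big|\,x\Big]\le s^2\sum_Q|Q|\beta_Q^2. \tag{9}$$
When there is only one cell, (1) shows that a single measurement of $O$ has this property.

For each $\nu\in\mathcal V$, fix $a(\nu)\in\operatorname{supp}\nu$ and put $Q(\nu)=Q(a(\nu))$. Neither this choice nor the partition needs to respect $G$. We split $N$ independent samples into pairs, taking $N$ even. For a pair $(x,y),(x',y')$ and an orbit $\omega\subseteq\mathcal V$, set
$$U_\omega=\frac1{|\omega|}\sum_{\nu\in\omega}\big(y_{Q(\nu)}-y'_{Q(\nu)}\big)\,\phi_\nu(x).$$
Let $\hat\theta_\omega$ be the average of $U_\omega$ over the pairs, and let $\hat\mu$ be the average of $\sum_Qy_Q$ over the samples. The predictor is
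$$\hat F=\hat\mu+\sum_\omega\hat\theta_\omega\Psi_\omega,\qquad\Psi_\omega=\sum_{\nu\in\omega}\phi_\nu .$$
Given generators of $G$, it can be computed in time $\mathcal N\operatorname{poly}(n,N)$.

**Theorem 3.2.** *There are constants $c,C$ such that, if $\tau\le\epsilon^c$ and*
$$N\ge\frac1\epsilon+\mathcal N\,\frac{qb}n,$$
*then $\mathbb E\|\hat F-F\|_2^2\le C\epsilon n$, where the expectation is over the training data. In particular, $\mathcal Nq$ global labels always suffice.*

The factor $C$ can be removed by running the algorithm with $\epsilon/C$.

*Proof.* We first bound the bias. The coefficient $F_\nu$ takes a single value $F_\omega$ on each orbit, and
$$\theta_\omega:=\mathbb EU_\omega=\frac1{|\omega|}\sum_{\nu\in\omega}(F_{Q(\nu)},\phi_\nu).$$
By convexity, (7), Bessel's inequality and Proposition 2.4(d),
$$\sum_\omega|\omega|(\theta_\omega-F_\omega)^2\le\sum_{\nu\in\mathcal V}(F-F_{Q(\nu)},\phi_\nu)^2\le\mathbb E\sum_a|\partial_a(F-F_{Q(a)})|^2\le C\epsilon n. \tag{10}$$

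Next we bound the variance. Fix $\omega$, put $\mu_Q=\mathbb EF_Q$, and define $\beta_Q(x)=\sum_{\nu\in\omega,\,Q(\nu)=Q}\phi_\nu(x)$. These functions are mutually orthogonal, and $\sum_Q\mathbb E\beta_Q^2=|\omega|$. We have
$$|\omega|U_\omega=\sum_Q\beta_Q(x)(F_Q(x)-\mu_Q)+\sum_Q\beta_Q(x)z_Q-\sum_Q\beta_Q(x)(y'_Q-\mu_Q). \tag{11}$$
The second sum has second moment at most $Cb|\omega|$, by (9). So does the third, by independence, orthogonality and $\operatorname{Var}y_Q'\le Cb$. The gradient of the first sum is
$$\sum_Q\beta_Q\nabla F_Q+\sum_{\nu\in\omega}(F_{Q(\nu)}-\mu_{Q(\nu)})\nabla\phi_\nu .$$
By (1), the first vector has mean squared length at most $Cb|\omega|$. Each parameter occurs in at most $\mathcal N$ features, so by Cauchy–Schwarz the second has mean squared length at most $\mathcal N\sum_{\nu\in\omega}\operatorname{Var}F_{Q(\nu)}\le\mathcal Nb|\omega|$. With (8), we conclude that
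$$|\omega|\operatorname{Var}U_\omega\le\mathcal Nb .$$

Finally, $\hat\mu$ is unbiased for $\mathbb EF$ and has variance at most $Cn/N$. Parseval's identity, Proposition 3.1 and (10) give
$$\mathbb E\|\hat F-F\|_2^2\le C\epsilon n+\frac{Cn}N+\frac{\mathcal Nqb}N .$$
For global labels we have $b=n$ and $\tau=0$. ∎

### 3.3 Classical shadows

Measuring each qubit of one copy of $\psi(x)$ in a random Pauli basis gives a snapshot $\hat\rho=\bigotimes_i(3|s_i\rangle\langle s_i|-\mathbf 1)$, whose mean is $|\psi\rangle\langle\psi|$ [15]. A learner who knows $O$ can form the labels $y_Q=\operatorname{Tr}(O_Q\hat\rho)$ for any partition.

**Corollary 3.3.** *Let the profile have exponent $\alpha$. With one snapshot per sample, mean squared error $\epsilon n$ is achieved with*
$$N=\frac C\epsilon+\mathcal Nq\times\begin{cases}n^{-1}&\alpha>D,\\ n^{-\epsilon^c}&\alpha=D,\\1&\alpha<D.\end{cases}$$

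*Proof.* We first check (9). Let $A$ be as in Lemma 2.1 and put $\hat A_I=\operatorname{Tr}(A_I\hat\rho)$. Then $|\hat A_I|\le3^k\|A_I\|$, and $\mathbb E[\hat A_I\hat A_{I'}]=\langle A_IA_{I'}\rangle$ for disjoint $I,I'$. Hence
$$\operatorname{Var}\operatorname{Tr}(A\hat\rho)\le\sigma(A)^2+(9^k+1)\sum_ig_i^2,$$
and Lemma 2.1 gives (9).

Take as cells the cubes of side $r$, a power of two. If $r=L$, then $\tau=0$, which settles the case $\alpha<D$. In general, a fraction at most $D\ell/r$ of the pairs at distance $\ell$ is cut, so
$$\tau\le\frac C{S_\alpha}\sum_{\ell=1}^L\ell^{D-1-\alpha}\min(1,\ell/r).$$
For $\alpha>D$ this is at most $Cr^{-\min(1,(\alpha-D)/2)}$, so $b\le\operatorname{poly}(1/\epsilon)$ suffices. For $\alpha=D$ and $r=2^{-j}L$ with $j\ge1$, it is at most $Cj/h$. We take $j=\lfloor\epsilon^ch\rfloor$ with $c$ large, using one cell if $j=0$. This gives $b\le2^Dn^{1-\epsilon^c}$. In each case we apply Theorem 3.2. ∎

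### 3.4 Learning from a single equivariant ground state

**Corollary 3.4.** *Let $\alpha>D$. From $\lceil1/\epsilon\rceil$ snapshots of the ground state at one random point $x^0$, one can construct $\hat F$ with*
$$\mathbb E\|\hat F-F\|_2\le C\sqrt{\epsilon n}+\mathcal Nq .$$
*For $q=\mathcal O(1)$, the error can therefore be made $\mathcal O\big(\sqrt{n\log\log n/\log n}\big)$.*

*Proof.* Use the cells of Corollary 3.3, with $b\le\operatorname{poly}(1/\epsilon)$. Averaging the snapshots gives (9) with $s^2\le C\epsilon$.

Let $\hat\theta_\omega$ be $U_\omega$ with $y'=0$. Its mean is still $\theta_\omega$. Since $|\mu_Q|\le b$, the third sum in (11) has second moment at most $b^2|\omega|$. Thus $|\omega|\operatorname{Var}\hat\theta_\omega\le\mathcal N$. Put $\hat f=\sum_\omega\hat\theta_\omega\Psi_\omega$ and $f=\sum_\omega\theta_\omega\Psi_\omega$, and predict
$$\hat F(x)=\sum_Qy_Q+\hat f(x)-\hat f(x^0).$$
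By Proposition 3.1 and (10), the remainder $r=F-\mathbb EF-f$ satisfies $\|r\|_2^2\le C\epsilon n$. Moreover,
$$\hat F(x)-F(x)=\sum_Qz_Q+r(x^0)-r(x)+(\hat f-f)(x)-(\hat f-f)(x^0).$$
The first three terms contribute at most $C\sqrt{\epsilon n}$. Each of the last two contributes at most $\sum_\omega(\operatorname{Var}\hat\theta_\omega)^{1/2}\|\Psi_\omega\|_2\le\mathcal Nq$. This step uses only Cauchy–Schwarz, so the dependence of $\hat f$ on $x^0$ does no harm.

For the last claim, take $\epsilon=C\log\log n/\log n$ with $C$ large enough that $\mathcal N\le n^{1/4}$. ∎

## 4 Lower bounds

In this section each qubit $i$ has one parameter $x_i$, and $G$ has $q$ orbits of equal size. For $\theta\in[-1,1]^q$, let $\theta_i$ be the entry belonging to the orbit of $i$, and set $T_\theta(x)=\sum_i\theta_ix_i$.

Suppose that $\theta$ is uniform. Suppose also that the learner sees the training inputs, and at most $q/2$ linear functionals of $\theta$ determined by those inputs. We show in Appendix B.2 that any predictor $\hat T$ then satisfies
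$$\mathbb E\|\hat T-T_\theta\|_2^2\ge n/39. \tag{12}$$

### 4.1 Labels of fixed resolution

**Theorem 4.1.** *Let all cells have size $b$, and let $N\le qb/2n$. For every learner there is a system with $O=H$, $\gamma=2/3$ and $\tau=0$ on which $\mathbb E\|\hat F-F\|_2^2\ge n/351$, even with noiseless labels.*

*Proof.* Take $H=-\frac13\sum_i(2+\theta_ix_i)Z_i$, so that $F=-\frac13(2n+T_\theta)$. Each sample reveals $n/b$ linear functionals of $\theta$. Hence (12) applies, and some $\theta$ attains at least the average error. ∎

For $b=q=n$, this excludes a logarithmic guarantee for $H/\sqrt n$ from global labels, although the rescaled labels have bounded variance. It is a worst-case statement, and does not contradict the numerical data of [1] for particular homogeneous chains.

### 4.2 The threshold at $\alpha=D$

We now give the learner an exact classical description of every training state. We use the profile $J_{\{i\}}=\frac12$, $J_{\{i,j\}}=d(i,j)^{-\alpha}/2S_\alpha$, and the known observable $O=\frac12\sum_iX_i$.

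**Theorem 4.2.** *Let $\epsilon$ be sufficiently small. Suppose that a learner given $N$ exact ground states achieves mean squared error $\epsilon n$ on all systems with this profile and gap at least $\frac12$.*

1. *If $\alpha<D$ and $G$ consists of symmetries of the torus, then $N>q/2$.*
2. *If $\alpha=D$ and $G$ is trivial, then $N\ge cn^{1-C\sqrt\epsilon}$.*
3. *If $\alpha>D$, $G$ is trivial and $L$ is large in terms of $\epsilon$, then $N\ge c\,\epsilon^{-D/(2(\alpha-D))}$.*

*Proof.* Let $P_\ell$ be the matrix that averages over dyadic cubes of side $2^\ell$. For a set of scales $\mathcal L\subseteq\{0,\dots,h\}$, put
$$M=\sum_{\ell\in\mathcal L}\lambda_\ell P_\ell,\qquad\lambda_\ell=c_0\,2^{\ell(D-\alpha)}/S_\alpha,\qquad\lambda=\sum_{\ell\in\mathcal L}\lambda_\ell .$$
We use a single scale unless $\alpha=D$. Two sites in one cube satisfy $d(i,j)<2^\ell$. For small $c_0$ we therefore have $M_{ij}\le d(i,j)^{-\alpha}/S_\alpha$ for $i\ne j$, and $\lambda\le\frac14$. Define
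$$H=-\frac14\sum_i(Z_i+f_iX_i),\qquad f_i=\sum_jM_{ij}\theta_jx_j .$$
This fits the profile, with $h_{\{i,j\}}=-\frac14M_{ij}(\theta_jx_jX_i+\theta_ix_iX_j)$, and its gap is at least $\frac12$. The ground state is determined by $f$, which is constant on the smallest cubes used. If these have volume $b$, each sample reveals at most $n/b$ linear functionals of $\theta$.

The rows and columns of $M$ sum to $\lambda$, so $|f_i|\le\lambda$ and
$$2F=\sum_i\frac{f_i}{\sqrt{1+f_i^2}}=\lambda T_\theta+r,\qquad|\partial_jr|\le\tfrac32\lambda^3 .$$
The remainder $r$ is odd in $x$, so (8) gives $\|r\|_2\le\lambda^3\sqrt n$. If $N\le qb/2n$, then (12) and the triangle inequality yield
$$\mathbb E\|\hat F-F\|_2^2\ge\tfrac14\lambda^2n\,(39^{-1/2}-\lambda^2)^2\ge\lambda^2n/500 .$$
It remains to choose the scales so that $\lambda^2>500\epsilon$.

1. For $\alpha<D$, take $\mathcal L=\{h\}$. Then $b=n$ and $\lambda\ge c$. The function $F$ depends only on $T_\theta$, so it is $G$-invariant.
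2. For $\alpha=D$, take $\mathcal L=\{h-j,\dots,h\}$ with $j=\lceil C\sqrt\epsilon\,h\rceil$. Then $\lambda\ge cj/h$ and $b\ge2^{-D}n^{1-C\sqrt\epsilon}$.
3. For $\alpha>D$, take the largest single scale with $\lambda_\ell^2>500\epsilon$. Then $b\ge c\,\epsilon^{-D/(2(\alpha-D))}$. ∎

### 4.3 On-site disorder

The preceding example shares each parameter among many terms. For $\alpha<D$, linearly many copies are still needed when the disorder is purely on-site and the couplings do not depend on $x$.

**Theorem 4.3.** *Let $\alpha<D$ and let $G$ be trivial. There is a family of uniformly gapped systems of this kind, with the profile of Section 4.2, on which every learner using $n$ copies of ground states has worst-case mean squared error at least $cn$. This holds even with arbitrary joint measurements.*

*Proof.* Divide the qubits into $n/2$ *sources* and $n/2$ *probes*. Put $v_i=x_i/2$ on the sources and $v_i=0$ on the probes. Define
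$$H_0=\sum_i\Pi_i,\quad\Pi_i=\tfrac12\Big(1-\sqrt{1-v_i^2}\,Z_i-v_iX_i\Big),\quad A=\sum_{j\text{ source}}\theta_jX_j,\quad B=\sum_{i\text{ probe}}X_i,$$
and let $H=H_0-\frac\lambda nAB$, with $|\theta_j|\le1$ and $\lambda$ a small constant. The Hamiltonian $H/2$ and the observable $B/2$ fit the profile.

We use [16, Theorem 1]. It concerns non-interacting qubits with gap $\Delta$, perturbed by two-qubit terms of norm at most $J$ on a graph of maximal degree $d$. It states that the ground state is unique, with gap at least $\Delta/2$, whenever $dJ\le2^{-17}\Delta$. Thus $H$ has gap at least $\frac12$, and the constants below do not depend on $\lambda$ or $\theta$.

Conjugation by $\prod_iZ_i$ shows that $\langle A\rangle$ and $\langle B\rangle$ are odd in $x$. By (1) and (8), $\mathbb E\langle A^2\rangle$ and $\mathbb E\langle B^2\rangle$ are then at most $Cn$. Using the ground state of $H_0$ as a trial state gives $\langle H_0\rangle\le\frac\lambda n\langle AB\rangle$. Hence $\mathbb E\langle H_0\rangle\le C\lambda$.

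Let $\Pi$ be the sum of $\Pi_i$ over the probes. Summing the identity $\langle[H,Y_i]\rangle=0$ over the probes gives
$$\langle B\rangle=\lambda\langle A\rangle-\tfrac{4\lambda}n\langle A\Pi\rangle .$$
The last term is at most $2\lambda\sqrt{n\langle H_0\rangle}$ in absolute value. On the sources, $|\langle X_j\rangle-x_j/2|\le2\sqrt{\langle\Pi_j\rangle}$. Writing $T_\theta$ for the sum of $\theta_jx_j$ over the sources, we obtain
$$\|\langle B\rangle-\tfrac\lambda2T_\theta\|_2\le C\lambda^{3/2}\sqrt n. \tag{13}$$

Now let the $\theta_j$ be independent random signs. With a suitable phase convention, $\partial\psi/\partial\theta_j=\frac\lambda nRX_jB\psi$. Integrating from $-1$ to $1$ shows that flipping $\theta_j$ changes $\psi(x)$ by a vector of mean squared length at most $C\lambda^2/n$. For $n$ copies, the mean trace distance between the two alternatives is thus at most $C\lambda\le\frac12$. Every guess of $\theta_j$ is therefore wrong with probability at least $\frac14$.

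We finish as in Assouad's method [18]. Projecting a predictor of $\langle B\rangle$ onto the functions $x_j$ gives guesses for the $\theta_j$. Its mean squared distance from $\frac\lambda2T_\theta$ is consequently at least $\frac{\lambda^2}{12}\cdot\frac14\cdot\frac n2$. For small $\lambda$, this dominates the square of (13). ∎

## 5 Conclusions and outlook

We have shown that predicting the fluctuations of an extensive observable costs $\Theta(qb/n)$ samples, up to an additive constant. The volume $b$ is set by the resolution of the labels or by the range of the interactions, whichever is larger. With global labels, equivariance thus saves a factor of $n$ at this scale, compared with the factor $\log n$ in [1]. Spatially resolved measurements give the same saving precisely when $\alpha>D$.

Our bounds match in $n$, $q$ and $b$, but not in $\epsilon$. The prefactor $\mathcal N$ is exponential while our lower bound is polynomial, and the exact exponent at $\alpha=D$ is not determined. The proofs also use a uniform gap, a unique ground state and independent uniform parameters. It would be interesting to know whether the same law holds when rare regions close the gap, as they do in many disordered chains.

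## A Limit theorem for extensive observables

**Proposition A.1.** *Under the assumptions of Section 2.1, the Wasserstein-1 distance between $(F-\mathbb EF)/\sqrt n$ and the centred Gaussian of the same variance is $\mathcal O\big(\sqrt{\log\log n/\log n}\big)$.*

*Proof.* For $\nu\in\mathcal V$ and $a=a(\nu)$, put
$$Y_\nu=-\frac2{\pi\nu_a}(u_a,\phi_\nu^a)\,\phi_\nu,\qquad Y=\sum_{\nu\in\mathcal V}Y_\nu,\qquad\varsigma^2=\operatorname{Var}Y .$$
By (7) and Propositions 2.4(a) and 3.1, $\|F-\mathbb EF-Y\|_2\le C\sqrt{\epsilon n}$. Replacing $F-\mathbb EF$ by $Y$, and adjusting the Gaussian's variance, therefore changes the distance by at most $C\sqrt\epsilon$. If $\varsigma^2\le\epsilon n$, the distance for $Y/\sqrt n$ is at most $2\sqrt\epsilon$.

Otherwise we apply Stein's method [17, Section 3.2]. For centred variables with dependency neighbourhoods of size at most $\Delta$, the distance from $Y/\varsigma$ to the standard Gaussian is at most
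$$\frac{\Delta^2}{\varsigma^3}\sum_\nu\mathbb E|Y_\nu|^3+\frac{3\Delta^{3/2}}{\varsigma^2}\Big(\sum_\nu\mathbb EY_\nu^4\Big)^{1/2}.$$
By Propositions 2.4(b) and 3.1, there are at most $n\mathcal N$ variables, each bounded by $\mathcal N$, and $\Delta\le\mathcal N$. The total distance is thus at most $C\sqrt\epsilon+\mathcal N/\sqrt n$. Choose $\epsilon$ as in Corollary 3.4. ∎

## B Technical lemmas

### B.1 Proof of Lemma 2.3

Applying derivations to the equation $\dot A=i[H,A]$ gives
$$\tfrac d{dt}\mathcal D_\xi A=i[H,\mathcal D_\xi A]+i[\mathcal D_\xi H,A],$$
$$\tfrac d{dt}\mathcal D_\zeta\mathcal D_\xi A=i[H,\mathcal D_\zeta\mathcal D_\xi A]+i[\mathcal D_\zeta H,\mathcal D_\xi A]+i[\mathcal D_\xi H,\mathcal D_\zeta A]+i[\mathcal D_\zeta\mathcal D_\xi H,A].$$
In each equation, the first term on the right generates an isometry. By Duhamel's formula, the norm grows by at most the time integral of the norms of the other terms. We take $t\ge0$, since negative times are identical.

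For part 1, (5) shows that the vector $\ell_\xi=\|\mathcal D_\xi A\|$ obeys $\ell(t)\le\ell(0)+\int_0^tK\ell$. Iteration gives $\ell(t)\le e^{tK}\ell(0)$, and $e^{tK}\Gamma\le e^{2\kappa t}\Gamma$ by (3).

For part 2, put
$$s_\xi=\|\mathcal D_\xi A\|+\sum_\chi\big(\|\mathcal D_\chi\mathcal D_\xi A\|+\|\mathcal D_\xi\mathcal D_\chi A\|\big).$$
By (4) and (5),
$$\sum_\chi\|[\mathcal D_\chi H,\mathcal D_\xi A]\|\le\kappa s_\xi,\qquad\sum_\chi\|[\mathcal D_\xi H,\mathcal D_\chi A]\|\le(Ks)_\xi,\qquad\sum_\chi\|[\mathcal D_\chi\mathcal D_\xi H,A]\|\le\kappa(Ks)_\xi .$$
The last bound also holds with the derivations in the other order. Hence $s(t)\le s(0)+C\int_0^t(1+K)s$, and so $s(t)\le e^{Ct(1+K)}s(0)$. For $A(0)=V_a$, the bounds on the derivatives of $h_I$ give $s_\xi(0)\le(1+2\kappa)K_{\xi a}$. The claim follows from (3). ∎

### B.2 Proof of (12)

Condition on the training inputs and on the learner's own randomness. The orthogonal projection of $\hat T$ onto the span of the functions $T_\theta$ equals $T_{\hat\theta}$ for some $\hat\theta\in\mathbb R^q$. Then
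$$\|\hat T-T_\theta\|_2^2\ge\frac n{3q}|\hat\theta-\theta|^2 .$$
It therefore suffices to show that $\Delta=\mathbb E|\hat\theta-\theta|^2$ is at least $q/13$.

Let $m\le q/2$ be the dimension of the span of the observed functionals. Let $\theta'$ and $\theta''$ be the orthonormal coordinates of $\theta$ in this span and in its complement. The estimate $\hat\theta$ is a function of $\theta'$, which has covariance $\frac13\mathbf 1$. Gaussians maximise the differential entropy $\mathsf h$ at a given second moment, so
$$q\log2=\mathsf h(\theta')+\mathsf h(\theta''\mid\theta')\le\frac m2\log\frac{2\pi e}3+\frac{q-m}2\log\frac{2\pi e\Delta}{q-m}.$$
Using $m\le q-m$ and $6/(\pi e)<1$, we find
$$\Delta\ge\frac{12(q-m)}{(\pi e)^2}\ge\frac q{13}.\qquad∎$$
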